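\documentclass[preprint,aps,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\erf}{{\rm erf}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Io}{I_{\rm out}}
\newcommand{\Ii}{I_{\rm in}}

\begin{document}

\title{Noise renormalization of the information transfer in a large
two-layer network with stimuli of subextensive entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Del Prete and Treves used replicas to evaluate the information that $M$
threshold-linear units, driven through random weights by $N$ gaussian input
units, carry about continuous+discrete stimuli. Their formula describes only
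the initial linear rise of the information. Here we prove a formula that
remains valid through saturation. We consider $M/N$ of order one, nonzero input
and output noise, a mean of $C$ gaussian connections per output unit, and any
nonconstant nondecreasing transfer function. The stimuli are arbitrary, provided
that the mean input patterns have bounded rates and nearly equal power, and can
be covered by $e^H$ balls of radius of order $\sqrt H$. We show that the output
information equals the input information with the noise variance divided by a
factor $\kappa$, up to an error of order $H[(H/N)^{1/5}+(\ln N)^8/C]$. The
factor is the unique solution of a scalar equation, and depends on the stimuli
only through their power. For the original model, with a fixed number of
discrete correlates and $C\gg(\ln N)^9$, the error vanishes uniformly over
bounded signal amplitudes. At fixed amplitude the information lost in output
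then tends to $\frac12\ln(1/\kappa)$ if the units are tuned to the angle, and to
zero if the stimuli are purely discrete.
\end{abstract}

\maketitle

\section{Introduction}

A population of neurons may specify the direction and the type of a movement
with great accuracy, but the next area receives this message only through
sparse synapses, further noise and a firing threshold. A basic problem in
population coding is to find how much of the information survives one such step.

Del Prete and Treves \cite{dt} studied the problem for $N$ input and $M$ output
units connected by random weights, building on their analysis of a single
population \cite{dt0}. Assuming replica symmetry, they obtained an output
information proportional to $N$ at fixed $M/N$. As they pointed out, such an
expression can represent only the initial rise of the information. They left
open both the higher orders of the large noise expansion and the approach to
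saturation. Replica formulas for random layers have since been proved
\cite{bkmmz,gabrie}, but with an error $o(N)$. The information about an angle
and one of $K$ types is at most of order $\ln(KN)$, so it lies entirely within
that error. What is the output information beyond the linear regime? Must it be
calculated anew for each set of stimuli? In what sense is the loss independent
of their structure, as the numerical results of \cite{dt} suggest?

We answer these questions by proving that
\[
\Io=\Ii(\sigma^2/\kappa)
+O\!\left(H\left[(H/N)^{1/5}+(\ln N)^8/C\right]\right).
\]
Here $\Ii(\sigma^2/\kappa)$ is the information that the input units would carry
if their noise variance were raised from $\sigma^2$ to $\sigma^2/\kappa$. The
mean number of connections per output unit is $C$, and $H$ is a covering entropy
of the mean input patterns. We assume $M/N$ of order one, nonzero noise in both
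layers, and patterns with bounded rates and nearly equal power. The precise
statement is Theorem~\ref{main}. It requires no parametrization or smoothness of
the stimulus set, and no independence of the mean rates across units. For
$C\gg(\ln N)^8$ the error is small compared with $H$ for as many as $e^{o(N)}$
distinguishable stimuli.

The transfer function enters the proof only through its monotonicity. Binary,
sigmoidal and threshold-linear output units are therefore treated together. As
in \cite{dt}, the input units have no threshold.

\section{The model}

A stimulus $S$, drawn from an arbitrary distribution, determines a pattern of
mean rates $u=u(S)\in{\mathbb R}^N$. The input and output rates are
\begin{equation}
\eta=u+\sigma z;\qquad \xi_i=\varphi(y_i);\qquad
y_i=\xi^0+\sum_j c_{ij}J_{ij}\eta_j+\delta_i,\quad i=1,\dots,M.
\end{equation}
The variables $z_j$, $\delta_i$, $J_{ij}$ are centred gaussians with variances
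$1$, $\sigma_\delta^2$, $\sigma_J^2$. Each $c_{ij}$ equals $1$ with probability
$C/N$, where $1\le C\le N$, and $0$ otherwise. All these variables and $S$ are
independent. The function $\varphi$ is nondecreasing and not constant; the choice
in \cite{dt} is $\varphi(y)=[y]^+$.

We write $W$ for the matrix $(c_{ij}J_{ij})$, $w_i$ for its rows, and $r=M/N$.
The threshold term $\xi^0$ and the positive parameters $\sigma$, $\sigma_\delta$
and $\gamma=C\sigma_J^2$ are kept fixed. A row is called {\it diluted} if it has
the distribution just described, and {\it dense} if its entries are independent
centred gaussians of variance $\gamma/N$, as happens for $C=N$.

Fix $B\ge1$ and suppose $1/B\le r\le B$. Let ${\cal P}$ be the distribution of
$u$, carried by a set ${\cal U}$. Our hypotheses involve two numbers,
$1\le H\le N$ and $\Lambda\ge0$.
\begin{itemize}
\item[(H1)] Every $u\in{\cal U}$ has $|u_j|\le B$ for all $j$. The set
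${\cal U}$ is covered by at most $e^H$ euclidean balls of radius $B\sqrt H$ with
centres in ${\cal U}$.
\item[(H2)] For all $u,u'\in{\cal U}$,
\begin{equation}
\big||u|^2-N\Lambda\big|\le B\sqrt{NH};\qquad
\big||u|^2-|u'|^2\big|\le B\left(H+|u-u'|^2\right).
\label{power}
\end{equation}
\end{itemize}
Condition (H2) says that stimuli differ in which units they activate, rather
than in total power. It holds, for instance, if all patterns have the same norm.
In Sec.~\ref{cd} we verify both conditions for the tuning curves of \cite{dt},
with $H=\ln(KN)$.

\section{Analytical estimation of the mutual information}

The quantities to be compared, measured in nats, are
\begin{equation}
\Io=I(S;\xi\,|\,W);\qquad \Ii(\tau^2)=I(S;u+\tau G),
\end{equation}
where $G$ is an independent standard gaussian vector. Conditioning on $W$ is the
usual quenched average. In both expressions $S$ may be replaced by $u$.

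The letters $A$ and $a$ denote positive constants that depend only on
$B,\sigma,\sigma_\delta,\gamma,\xi^0,\varphi$, and may change from line to line.
For a random scalar or vector, $\|X\|_n=(\E|X|^n)^{1/n}$. As in \cite{dt}, $Dt$
is the standard gaussian measure and $\erf$ its distribution function; we write
$\phi$ for its density. In the proofs of this section and the next we rescale
the rates so that $\sigma=1$.

Revealing the centre nearest to $u$ gives at most $H$ nats. The remaining input
information is at most $B^2H/2\sigma^2$. Hence
\begin{equation}
0\le\Io,\ \Ii(\tau^2)\le\Ii(\sigma^2)\le AH\qquad(\tau\ge\sigma).
\label{crude}
\end{equation}
The estimate we seek is thus trivial unless $H/N$ is below a small constant and
$C\ge\ln N$. We assume both in all the lemmas; in particular $N$ is large.

We shall modify the network one output unit at a time. A {\it mixed network} has
$M$ or $M-1$ independent rows, each either diluted or dense. Row $i$ acts on
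$\eta+b_i$, where $b_i$ is a fixed vector with $|b_i|\le\sqrt N$, and $b_i=0$ if
the row is diluted.

Let $Q$ be the distribution of $\varphi(\xi^0+\delta)$. The response of a unit
that receives a field $h$ has density, with respect to $Q$,
\begin{equation}
\ell(\xi|h)=\E\left[e^{(h\delta-h^2/2)/\sigma_\delta^2}\,\Big|\,
\varphi(\xi^0+\delta)=\xi\right].
\label{ell}
\end{equation}
The level sets of $\varphi$ are points or intervals. As a function of $h$,
$\ell$ is therefore proportional to a gaussian, or to the convolution of a
gaussian with the indicator of an interval. In both cases it is log-concave.

Given $W$ and $\xi$, let $\Phi(x)$ be the log-likelihood of the mean pattern
$x\in{\mathbb R}^N$. Let $\nu_x$ be the conditional distribution of $\eta$ for
that mean pattern:
\begin{equation}
\nu_x(d\eta)=e^{-\Phi(x)}\prod_i\ell\big(\xi_i|w_i\cdot(\eta+b_i)\big)\,
\frac{e^{-|\eta-x|^2/2}}{(2\pi)^{N/2}}\,d\eta .
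\end{equation}
A probability measure $\nu$ with log-concave density relative to a gaussian of
unit covariance satisfies the Poincar\'e and transport inequalities \cite{bgl}
\begin{equation}
\Var_\nu f\le\int|\nabla f|^2d\nu;\qquad
{\cal W}_2(\nu',\nu)^2\le2\,\KL(\nu'\|\nu).
\label{pt}
\end{equation}
Here ${\cal W}_2^2$ is the least mean square distance over all couplings, and
$\KL$ is the relative entropy.

\begin{lemma}\label{post}
In a mixed network, $-{\bf 1}\le\nabla^2\Phi=\Cov(\nu_x)-{\bf 1}\le0$ and
\[
{\cal W}_2(\nu_x,\nu_{x'})\le|x-x'|;\qquad
|\Tr\nabla^2\Phi(x)-\Tr\nabla^2\Phi(x')|\le2\sqrt N\,|x-x'|.
\]
\end{lemma}
\begin{pf}
The $\nu_x$ form an exponential family with natural parameter $x$, which gives
the formula for the Hessian. By (\ref{pt}), $\Cov(\nu_x)\le{\bf 1}$. Hence
$\KL(\nu_{x'}\|\nu_x)\le|x-x'|^2/2$, and (\ref{pt}) bounds ${\cal W}_2$. Finally,
$(\Tr\Cov)^{1/2}$ is at most $\sqrt N$ and is 1-Lipschitz with respect to
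${\cal W}_2$.
\end{pf}

The output locates the pattern to within a distance of order $\sqrt H$, as a
least squares argument shows.

\begin{lemma}\label{loc}
Assume {\rm (H1)}. If $u'$ is drawn from the posterior distribution of $u$ given
the weights and outputs of a mixed network, then $\|u-u'\|_{10}\le A\sqrt H$. The
same holds for the posterior given $\sqrt\kappa\,u+G$, if $a\le\kappa\le1$.
\end{lemma}
\begin{pf}
We first bound the operator norm $\|W\|$. Seginer's theorem \cite{seginer}
concerns $M\times N$ matrices with i.i.d.\ centred entries. For
$n\le2\ln\max(M,N)$, it bounds the $L^n$ norm of $\|W\|$ by a universal multiple
of the $L^n$ norm of the largest row or column length. Here
$\E\exp(CW_{ij}^2/4\gamma)\le1+C/N$, so each squared length $\Sigma$ satisfies
$\E\exp(C\Sigma/4\gamma)\le e^{BC}$. Since $C\ge\ln N$, the largest length has
bounded moments. Treating diluted and dense rows separately, we get
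$\E\|W\|^{10}\le A$.

There is a level $y_0$ such that $\zeta_i=1_{\{y_i>y_0\}}$ is almost surely a
function of $\xi_i$. Given $W$ and the mean pattern $x$, its expectation is
\[
f_i(x)=\erf\left(\frac{\xi^0-y_0+w_i\cdot(x+b_i)}
{\sqrt{\sigma_\delta^2+|w_i|^2}}\right).
\]
Among the centres of the covering, let $x_0$ be nearest to $u$, and let $\hat x$
minimize $|\zeta-f(x)|$. Expanding $|\zeta-f(\hat x)|^2\le|\zeta-f(x_0)|^2$ gives
\[
|f(\hat x)-f(x_0)|\le2|f(u)-f(x_0)|+2\max_x|e_x\cdot(\zeta-f(u))|,
\]
where $e_x$ is a unit vector along $f(x)-f(x_0)$. The first term is at most
$A\|W\|\sqrt H$. Given $W$ and $u$, each variable in the maximum is subgaussian
with scale $A(1+\|W\|)$. This follows from Hoeffding's inequality at fixed $z$,
and from gaussian concentration for its conditional mean, which is Lipschitz in
$z$. There are at most $e^H$ such variables, so
$\|f(\hat x)-f(x_0)\|_{10}\le A\sqrt H$.

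Now fix two centres $x,x_0$ and a row $w=w_i$. Put $v=x-x_0$ and
\[
\Omega=|w|^2+(w\cdot(x+b_i))^2+(w\cdot(x_0+b_i))^2 .
\]
We have $\E(w\cdot v)^2=\gamma|v|^2/N$ and $\E(w\cdot v)^2\Omega\le A|v|^2/N$.
Indeed, the gaussian pairings have this size. The fourth cumulant of an entry
vanishes for dense rows; for diluted rows it is at most $3\gamma^2/NC$, and there
$b_i=0$ and the coordinates of $x,x_0$ are bounded.

Thus, for $A$ large, the event $\Omega\le A$ carries at least half of
$\E(w\cdot v)^2$. On that event $Y_i=(f_i(x)-f_i(x_0))^2\ge a(w\cdot v)^2$, so
$\E Y_i\ge a|v|^2/N$. The $Y_i$ are independent and lie in $[0,1]$, whence
$\E\exp(-\sum_iY_i)\le e^{-a|v|^2}$. Consequently
\[
Z=\max_x\left\{a|x-x_0|^2-|f(x)-f(x_0)|^2\right\}\ge0
\]
satisfies $\E e^Z\le e^H$, and $\|Z\|_5\le AH$. It follows that
$\|\hat x-u\|_{10}\le A\sqrt H$. The pairs $(\hat x,u')$ and $(\hat x,u)$ have the
same distribution, which proves the claim.

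For the gaussian observation, use the same estimator with
$\zeta=\sqrt\kappa\,u+G$ and $f(x)=\sqrt\kappa\,x$.
\end{pf}

We can now remove the dilution. We replace the weights one at a time, following
the Lindeberg method as used by Korada and Montanari \cite{km}. A direct estimate
gives an error proportional to $N$, which is too large for our purpose. We gain a
factor close to $H/N$ because the information added by one unit is both small and
very smooth, so that its derivatives are also small.

\begin{lemma}\label{swap}
Assume {\rm (H1)}. Making all rows dense changes $\Io$ by at most
$AH(\ln N)^8/C$. In the dense network, adding to all patterns a fixed vector $b$
with $|b|\le\sqrt N$ changes $\Io$ by at most $AH\ln^2(N/H)\,|b|/\sqrt N$.
\end{lemma}
\begin{pf}
Single out one unit, and let ${\cal F}$ denote the weights and outputs of the
others, which form a mixed network. Write the field of the chosen unit as $h+tX$,
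in one of two ways:
\begin{itemize}
\item[(i)] $h=\sum_{l\ne j}w_l\eta_l$ and $X=\eta_j$, where each $w_l$ has the
diluted or the dense distribution;
\item[(ii)] $h=w\cdot\eta$ and $X=\sqrt N\,w\cdot b/|b|$, where $w$ is dense.
\end{itemize}
By the chain rule, the only part of the information that depends on $t$ is
\[
F(t)=I\big(u;\varphi(\xi^0+h+tX+\delta)\,|\,{\cal F},w\big).
\]

{\it $F$ is small.} Given ${\cal F}$, draw $u,u'$ independently from the
posterior. Couple $\eta\sim\nu_u$ and $\eta'\sim\nu_{u'}$ optimally, these
measures being those of the other $M-1$ units. The difference $d=\eta-\eta'$ is
independent of $w$, and $\E|d|^2\le AH$ by Lemmas \ref{post} and \ref{loc}. By
convexity of relative entropy and data processing, $F(t)$ is at most the mean
square difference of the two fields divided by $2\sigma_\delta^2$. Therefore
\begin{equation}
0\le F(t)\le A(1+t^2)\,\epsilon,
\label{small}
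\end{equation}
with $\epsilon=\epsilon_j=H/N+\E d_j^2$ in case (i) and $\epsilon=H/N$ in case
(ii). Note that $\sum_j\epsilon_j\le AH$.

{\it $F$ is smooth.} It is the difference of two expressions
$\E\int P_t\ln P_t\,dQ$, where $P_t=\E[\ell(\cdot|h+tX)\,|\,{\cal G}]$ and
${\cal G}$ is $({\cal F},w,u)$ or $({\cal F},w)$. With ${\rm He}_n$ the Hermite
polynomials and $\xi$ the response of the chosen unit,
\[
\partial_t^nP_t/P_t=\E\left[(X/\sigma_\delta)^n\,
{\rm He}_n(\delta/\sigma_\delta)\,|\,{\cal G},\xi\right].
\]
Since $\|X\|_{2k}\le A\sqrt k$ and ${\rm He}_n(x)=\int(x+is)^nDs$, the $L^{2k/n}$
norm of this ratio is at most $(Ak)^n$ for $n\le k$.

Also $\|\ln P_t(\xi)\|_2\le A(1+t^2)$. To see this, use $x\ln^2x\le1$ on $[0,1]$,
and apply Jensen's inequality to the convex function $x\ln_+^2x$ in (\ref{ell}).
The result is a bound $A[1+\E(h+tX)^4]\le A(1+t^4)$ on the second moment.

Fa\`a di Bruno's formula reads
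\[
\partial_t^k(P\ln P)=(1+\ln P)\,\partial_t^kP
+P\sum_{\Pi}(-1)^{|\Pi|}(|\Pi|-2)!\prod_{U\in\Pi}\frac{\partial_t^{|U|}P}{P},
\]
where $\Pi$ runs over the partitions of $\{1,\dots,k\}$ into at least two blocks.
As $\sum_\Pi|\Pi|!\le k^k$, H\"older's inequality gives
\begin{equation}
|F^{(k)}(t)|\le(A_1k)^{2k}(1+t^2)\qquad(k\ge1),
\label{smooth}
\end{equation}
for a constant $A_1\ge1$. The same bounds justify differentiation under the
integrals.

{\it Conclusion.} Take $k=\lceil\ln(N/H)\rceil\ge5$ and $\tau=1/(e^2A_1^2k)$. On
$[t-\tau,t+\tau]$, the Taylor polynomial of $F$ at $t$ of degree $k-1$ differs from
$F$ by at most $Ae^{-k}(1+t^2)$, by (\ref{smooth}). Since $e^{-k}\le\epsilon$, it is
bounded there by $A(1+t^2)\epsilon$. By Bernstein's inequality, the $n$th derivative
($n\le4$) of such a polynomial at the midpoint is at most $A(k/\tau)^n$ times its
maximum modulus. Thus
\begin{equation}
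|F^{(n)}(t)|\le Ak^{2n}(1+t^2)\,\epsilon\qquad(n\le4).
\label{deriv}
\end{equation}

Diluted and dense entries have the same first three moments. Their fourth and sixth
moments are at most $A/NC$. By Taylor's formula and (\ref{deriv}), exchanging entry
$j$ costs at most $Ak^8\epsilon_j/NC$. Summing over $j$ and over the $M$ rows gives
the first claim.

For the second, move $t$ from $0$ to $|b|/\sqrt N$ in each row in turn, and use
(\ref{deriv}) with $n=1$.
\end{pf}

\section{Replica free solution}

It remains to solve the dense network. We first record a continuity property of
conditional expectations. The Hellinger distance is defined by
${\sf h}(P_0,P_1)^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$, and its square is at most the
$L^1$ distance.

\begin{lemma}\label{hell}
Let $g_1,g_2,\xi$ be fixed functions on a measurable space, and set
$\Gamma(P)=\E_P[\E_P(g_1|\xi)\E_P(g_2|\xi)]$. Then
\[
|\Gamma(P_1)-\Gamma(P_0)|\le6\,{\sf h}(P_0,P_1)\,
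\|g_1\|_{L^4(P_0+P_1)}\|g_2\|_{L^4(P_0+P_1)}.
\]
\end{lemma}
\begin{pf}
Let $f_0,f_1$ be the densities relative to $P_0+P_1$, and
$f_t=((1-t)\sqrt{f_0}+t\sqrt{f_1})^2\le1$. With bars denoting conditional
expectations under the weight $f_t$,
\[
\frac{d}{dt}\int f_t\,\bar g_1\bar g_2=
2\int(\sqrt{f_1}-\sqrt{f_0})\sqrt{f_t}\,
(g_1\bar g_2+\bar g_1g_2-\bar g_1\bar g_2).
\]
Apply H\"older's inequality and the $L^4$ contractivity of conditional expectation.
\end{pf}

For $y$ gaussian with mean $\omega$ and variance $p$, let
\begin{equation}
\psi(\omega,p)=\frac1p\,\Var\big(\E[y\,|\,\varphi(y)]\big)
\end{equation}
be the fraction of its variance that can be recovered from the response. By
Lemma~\ref{hell}, $\psi$ is Lipschitz in both arguments as long as $p$ stays in a
compact subset of $(0,\infty)$. For threshold-linear units, with $x=\omega/\sqrt p$,
\begin{equation}
\psi=\erf(x)-x\phi(x)+\phi(x)^2/\erf(-x).
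\label{tl}
\end{equation}
For $0\le k\le1$ we define
\begin{gather}
V=\gamma\sigma^2(1-k);\qquad p=\sigma_\delta^2+V;\qquad
q=\gamma(\Lambda+\sigma^2k);\nonumber\\
T(k)=r\,\frac Vp\int Dt\;\psi(\xi^0+t\sqrt q,\,p).
\label{T}
\end{gather}
The renormalization factor $\kappa=\kappa(\Lambda)$ is determined by
\begin{equation}
\kappa=T(\kappa).
\label{fix}
\end{equation}
With the choice (\ref{tl}), an integration by parts in $t$ turns (\ref{fix}) into the
saddle point equation found in \cite{dt} for the equivocation. In the notation of
that paper, $\kappa=2\sigma^2\tilde z_1^A/(1+2\sigma^2\tilde z_1^A)$.

\begin{lemma}\label{uniq}
The function $T$ is nonincreasing. Equation (\ref{fix}) has a unique solution, which
is continuous in $(r,\Lambda)$ and satisfies $a\le\kappa<1$ under {\rm (H1), (H2)}.
\end{lemma}
\begin{pf}
Let $y=\xi^0+t\sqrt q+t'\sqrt p$, with $t,t'$ independent standard gaussians. Its
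variance $p+q$ does not depend on $k$. Knowing $t$ amounts to observing $y$ in
gaussian noise of precision $\lambda=1/p-1/(p+q)$, which increases with $k$.

Put ${\sf v}=\Var(y|t,\varphi(y))$, so that $\int Dt\,\psi=1-\E{\sf v}/p$. Restricting
a gaussian to an interval does not increase its variance, so ${\sf v}\le p$. The mean
posterior variance in a gaussian channel obeys
$d\,\E{\sf v}/d\lambda=-\E{\sf v}^2$ \cite{gwsv}, and we apply this identity
conditionally on $\varphi(y)$. Then
\[
\frac{d}{d\lambda}\frac{\E{\sf v}}p=\E{\sf v}-\frac{\E{\sf v}^2}p\ge0.
\]
As $V/p$ also decreases with $k$, $T$ is nonincreasing. It is jointly continuous in
$(k,r,\Lambda)$ and $T(1)=0$. This gives existence, uniqueness and continuity.

Linear regression of $y$ on $1_{\{y>y_0\}}$ shows that
\begin{equation}
\psi(\omega,p)\ge\phi\big((y_0-\omega)/\sqrt p\big)^2 .
\label{psilow}
\end{equation}
Since $\Lambda\le A$, we obtain $\kappa\ge\min\{1/2,T(1/2)\}\ge a$.
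\end{pf}

The meaning of $\kappa$ is that, when the stimulus is known, the output reveals a
fraction $\kappa$ of the input noise. We prove this by the cavity method
\cite{talagrand}. The cavity field is nearly gaussian for the reason found by Sudakov
\cite{sudakov}: it is a random projection of a weakly correlated vector.

\begin{lemma}\label{cavity}
Consider the dense network and a fixed pattern with
$\big||u|^2-N\Lambda\big|\le AN\beta^2$, where $\beta=(H/N)^{1/4}$. Then
$\hat\kappa=-\Tr\nabla^2\Phi(u)/N\in[0,1]$ satisfies
$\|\hat\kappa-\kappa\|_2\le A\beta$.
\end{lemma}
\begin{pf}
Write $\langle\cdot\rangle$ for the conditional average given $W,\xi$, and
$\bar z=\langle z\rangle$. Since $\partial_h\ln\ell=\E[\delta|h,\xi]/\sigma_\delta^2$,
integration by parts gives
$\langle(z-\bar z)\cdot(z-\sum_iw_i\delta_i/\sigma_\delta^2)\rangle=N$. That is,
\begin{equation}
N\hat\kappa=\sum_i\chi_i;\qquad
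\chi_i=-\Cov(w_i\cdot z,\delta_i\,|\,W,\xi)/\sigma_\delta^2;\qquad
\|\chi_i\|_2\le A.
\label{sumrule}
\end{equation}

Remove unit $1$, put $w=w_1$, and let ${\cal F}$ denote the remaining weights and
outputs. A star marks quantities of the reduced network. We have
\[
\E\,\KL(\nu_u\|\nu_{u*})=I(z;\xi_1|{\cal F},w)\le\gamma/2\sigma_\delta^2;\qquad
N|\hat\kappa-\hat\kappa_*|\le2\sqrt N\,{\cal W}_2(\nu_u,\nu_{u*}).
\]
By (\ref{pt}),
\begin{equation}
\|\hat\kappa-\hat\kappa_*\|_2\le AN^{-1/2}.
\label{stable}
\end{equation}

Set $h=w\cdot(z-\bar z_*)$ and $\omega=\xi^0+w\cdot(u+\bar z_*)$. Split $\delta_1$ into
independent gaussian halves $\delta',\delta''$ of equal variance, and put
$x=h+\delta'$. Then $\xi_1=\varphi(\omega+x+\delta'')$. Given $({\cal F},w)$, the
variables $h$ and $\delta_1$ are independent and centred. With all expectations
conditional on $({\cal F},w)$,
\begin{equation}
\sigma_\delta^2\,\E\chi_1=\E\big[\E(h|\xi_1)\E(\delta_1|\xi_1)\big]
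=2\,\E\big[\E(x-\delta''|\xi_1)\E(\delta''|\xi_1)\big].
\label{chi}
\end{equation}
Let $V_*,p_*,q_*$ be the values in (\ref{T}) at $k=\hat\kappa_*$. If $h$ were gaussian
with variance $V_*$, then (\ref{chi}) would give $\E\chi_1=(V_*/p_*)\psi(\omega,p_*)$.

The actual density of $x$ is $f_w(x)=\langle g(x-h)\rangle_*$, where $g$ is the density
of $\delta'$. The gaussian Poincar\'e inequality in $w$, together with
$\Cov(\nu_{u*})\le{\bf 1}$, gives
\[
\Var_wf_w(x)\le\frac\gamma N\,\E_w\big|\langle g'(x-h)(z-\bar z_*)\rangle_*\big|^2
\le\frac\gamma N\,\E_w\langle g'(x-h)^2\rangle_* .
\]
We integrate the square root over $x$, using the Cauchy--Schwarz inequality with weight
$1+x^2$ and $\E_w\langle h^2\rangle_*\le\gamma$. This yields
$\E_w\int|f_w-\E_wf_w|\le AN^{-1/2}$.

The density $\E_wf_w$ is a mixture of centred gaussians with variances
$\sigma_\delta^2/2+\gamma|z-\bar z_*|^2/N$. By (\ref{pt}), $|z-\bar z_*|^2$ has
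conditional variance at most $4N$. The mixture is therefore within $AN^{-1/2}$, in
$L^1$, of the gaussian with variance $\sigma_\delta^2/2+V_*$. The same variance bound
gives $\E_w\langle h^4\rangle_*\le A$. Lemma~\ref{hell}, applied to the distribution of
$(x,\delta'')$, now shows that
\[
\left|\E[\chi_1|{\cal F}]-\frac{V_*}{p_*}\,\E_w\psi(\omega,p_*)\right|\le AN^{-1/4}.
\]

Given ${\cal F}$, $\omega$ is gaussian with mean $\xi^0$ and variance
$\hat q=\gamma|u+\bar z_*|^2/N$. The difference
$\hat q-q_*=\gamma(\langle|\eta|^2\rangle_*/N-\Lambda-1)$ has mean absolute value at
most $A\beta^2$. So $\|\sqrt{\hat q}-\sqrt{q_*}\|_2\le A\beta$ and, since $\psi$ is
Lipschitz,
\begin{equation}
\|r\,\E[\chi_1|{\cal F}]-T(\hat\kappa_*)\|_2\le A\beta.
\label{approx}
\end{equation}

By (\ref{sumrule}) and symmetry among the units,
$\E(\hat\kappa-\kappa)\hat\kappa=r\,\E(\hat\kappa-\kappa)\chi_1$. Use (\ref{stable}) to
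replace $\hat\kappa$ by $\hat\kappa_*$, and then apply (\ref{approx}). As $T$ is
nonincreasing, we find
\[
\|\hat\kappa_*-\kappa\|_2^2\le
\E(\hat\kappa_*-\kappa)\big(\hat\kappa_*-T(\hat\kappa_*)\big)
\le A\beta\|\hat\kappa_*-\kappa\|_2+AN^{-1/2}.
\]
Since $N^{-1/2}\le\beta^2$, this and (\ref{stable}) prove the lemma.
\end{pf}

Lemma~\ref{cavity} concerns only the trace of the Hessian at one point. Rotational
symmetry converts it into a description of the likelihood of the competing stimuli,
and leads to our final expression for the information.

\begin{theorem}\label{main}
Fix $B\ge1$, $\sigma,\sigma_\delta,\gamma>0$, a real $\xi^0$, and a nonconstant
nondecreasing $\varphi$. There is a constant $A$, depending only on these, with the
following property. For all $N\ge3$, $1/B\le M/N\le B$ and $1\le C\le N$, and for every
stimulus distribution satisfying {\rm (H1)} and {\rm (H2)},
\begin{equation}
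\left|\Io-\Ii(\sigma^2/\kappa)\right|\le
A\,H\left[\left(\frac HN\right)^{1/5}+\frac{(\ln N)^8}{C}\right],
\label{law}
\end{equation}
where $\kappa$ is the solution of (\ref{fix}).
\end{theorem}
\begin{pf}
By Lemma~\ref{swap} it suffices to prove the bound $AH\beta^{4/5}$ for the dense
network.

{\it Step 1: moving the patterns away from the origin.} Let $\rho=\beta\sqrt N$. If
$N\Lambda\ge(B+1)\rho^2$, then all patterns have $|u|\ge\rho$, and we put $b=0$.
Otherwise all have $|u|^2\le(2B+1)\rho^2$. In that case we take $b$ of length
$(1+\sqrt{2B+1})\rho$ along an eigenvector of $\E uu^T$ with smallest eigenvalue.

In both cases $|u+b|\ge\rho$ and $\|b\cdot u\|_2\le A\rho\beta$. Shifting all patterns
by $b$ leaves $\Ii$ unchanged. By Lemma~\ref{swap} it changes $\Io$ by at most
$AH\beta\ln^2(1/\beta)\le AH\beta^{4/5}$.

Let $u'$ be a posterior sample, either for the shifted network or for the gaussian
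channel with noise variance $1/\kappa$. Put $v=u'-u$ and $\hat u=(u+b)/|u+b|$. Since
$2u\cdot v=|u'|^2-|u|^2-|v|^2$, (H2) gives $|u\cdot v|\le A(H+|v|^2)$. As $u'$ has the
same distribution as $u$, Lemma~\ref{loc} yields
\begin{equation}
\|v\|_{10}\le A\sqrt H;\qquad
\|v\cdot\hat u\|_2\le A(H/\rho+\beta)\le A\beta\sqrt H .
\label{vbound}
\end{equation}
From now on $u$, $u'$ and ${\cal P}$ refer to the shifted patterns, which satisfy the
hypothesis of Lemma~\ref{cavity}. The subscript $\perp$ denotes the component
orthogonal to $u$.

{\it Step 2: coupling the two channels.} Let $O$ be an orthogonal matrix fixing $u$.
The change $(W,z)\to(WO,O^Tz)$ preserves the distribution and the outputs, and turns
$\Phi$ into $\Phi\circ O$. Hence, with $\bar z=\nabla\Phi(u)$, the direction $n$ of
$\bar z_\perp$ is uniform on the unit sphere of $u^\perp$. If $\bar z_\perp=0$ we
choose $n$ uniformly at random.

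Multiply $n$ by an independent length, distributed as the norm of $N-1$ standard
gaussians, and add an independent standard gaussian component along $\hat u$. This
produces a standard gaussian vector $G$, independent of $u$, with
\begin{equation}
\bar z_\perp-\sqrt\kappa\,G_\perp=\sqrt N\,\Xi\,n;\qquad
\Xi=(|\bar z_\perp|-\sqrt\kappa\,|G_\perp|)/\sqrt N .
\label{couple}
\end{equation}
With $\langle\cdot\rangle$ the conditional average given $W,\xi,u$, the variable
\[
|\bar z_\perp|^2/N-\hat\kappa=
\big(\langle|z|^2\rangle-N-\langle z\cdot\hat u\rangle^2\big)/N
\]
has $L^3$ norm at most $AN^{-1/2}$, and so does $|G_\perp|/\sqrt N-1$. Since
$|\hat\kappa-\kappa|\le1$, Lemma~\ref{cavity} gives
$\|\hat\kappa-\kappa\|_{5/2}\le A\beta^{4/5}$. As $\kappa\ge a$, it follows that
$\|\Xi\|_{5/2}\le A\beta^{4/5}$.

The log-likelihood ratios of the pattern $u+v$ to the true pattern, in the network and
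in the channel $\sqrt\kappa\,u+G$, are
\[
L(v)=\Phi(u+v)-\Phi(u);\qquad L_0(v)=\sqrt\kappa\,G\cdot v-\kappa|v|^2/2 .
\]
The two informations are $-\E\ln\int e^{L}d{\cal P}$ and
$-\E\ln\int e^{L_0}d{\cal P}$, where the integration variable is $u'=u+v$. The
posteriors are $\mu\propto e^L{\cal P}$ and $\mu_0\propto e^{L_0}{\cal P}$. By Jensen's
inequality,
\[
\int(L-L_0)\,d\mu_0\le\ln\int e^Ld{\cal P}-\ln\int e^{L_0}d{\cal P}
\le\int(L-L_0)\,d\mu .
\]
It is therefore enough to bound $\E|L(v)-L_0(v)|$ when $u'$ is drawn from either
posterior.

{\it Step 3: expanding the likelihood.} Let $R(x)=L(x)-\bar z\cdot x$. By
Lemma~\ref{post}, $|\nabla R(x)|\le|x|$, so that
$|R(v)-R(v_\perp)|\le|v|\,|v\cdot\hat u|$.

Let $\bar R(s)$ be the average of $R$ over the sphere of radius $s$ in $u^\perp$. By the
divergence theorem, $\bar R'(s)$ is $s/(N-1)$ times the average, over the enclosed
ball, of the Laplacian of $R$ within $u^\perp$. By Lemma~\ref{post}, this Laplacian
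differs from $-N\hat\kappa$ by at most $1+2s\sqrt N$. Thus
\begin{equation}
|\bar R(s)+\hat\kappa s^2/2|\le AN^{-1/2}s^2(1+s).
\label{mean}
\end{equation}

Define, with the convention $0/0=0$,
\[
Y_1(u')=\sqrt N\,\frac{n\cdot v}{|v|};\qquad
Y_2(u')=\sqrt N\,\frac{R(v_\perp)-\bar R(|v_\perp|)}{|v_\perp|^2}.
\]
For fixed $u$ and $u'$, the symmetry of Step 2 lets us replace $v_\perp$ by an
independent uniform vector of the same length in $u^\perp$, without changing the
distribution of $Y_2$. On the sphere of radius $s$ the function $R$ is $s$-Lipschitz.
L\'evy's inequality \cite{ledoux} states that a 1-Lipschitz function on the unit sphere
of ${\mathbb R}^{N-1}$ has subgaussian fluctuations about its mean, with scale of order
$N^{-1/2}$. Hence
\begin{equation}
\E\exp\big(aY_l(u')^2\big)\le2\qquad\mbox{for each fixed }u',\quad l=1,2.
\label{levy}
\end{equation}
Combining (\ref{couple}) and (\ref{mean}) with these definitions, we obtain
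\begin{eqnarray}
|L(v)-L_0(v)|&\le&A\big(|\bar z\cdot\hat u|+|G\cdot\hat u|+|v|\big)|v\cdot\hat u|
+|\Xi|\,|v|\,|Y_1|\nonumber\\
&&+\,|\hat\kappa-\kappa|\,|v|^2+AN^{-1/2}|v|^2\big(1+|v|+|Y_2|\big).
\label{expand}
\end{eqnarray}

{\it Step 4: averaging over the posterior.} The posterior may favour patterns where
$Y_l$ is large, but this bias is limited by the information itself, as in \cite{rz}.
The variational formula for relative entropy gives
\[
a\int Y_l^2\,d\mu\le\KL(\mu\|{\cal P})+\ln\int e^{aY_l^2}d{\cal P},
\]
and likewise for $\mu_0$. The mean of the first term is a mutual information, at most
$AH$ by (\ref{crude}). The mean of the second is at most $\ln2$ by (\ref{levy}). So
$\|Y_l(u')\|_2\le A\sqrt H$ for a sample from either posterior.

We now average (\ref{expand}), using (\ref{vbound}) and $\|\bar z\cdot\hat u\|_2\le1$.
For the second term we apply H\"older's inequality with exponents $5/2$, $10$ and $2$.
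The four terms contribute at most $AH\beta$, $AH\beta^{4/5}$, $AH\beta$ and
$AH\beta^2$, respectively. Their sum is at most $AH(H/N)^{1/5}$.
\end{pf}

The condition on the power can be removed at a logarithmic cost.

\begin{corollary}\label{shell}
In the setting of Theorem~\ref{main}, assume {\rm (H1)} but not {\rm (H2)}. Let $P_n$
be the probability that $n\le|u|^2<n+1$, and $\Ii^{(n)}$ the input information
conditional on this event. Then $\Io$ differs from
$\sum_nP_n\,\Ii^{(n)}\big(\sigma^2/\kappa(n/N)\big)$ by at most $\ln(B^2N+1)$ plus a
bound of the form (\ref{law}).
\end{corollary}
\begin{pf}
Conditioning on $n$ changes $\Io$ by at most the entropy of $n$. Each class satisfies
(H1) with $2B$ in place of $B$, and (H2) with $\Lambda=n/N$.
\end{pf}

Three examples show that the restrictions under which (\ref{law}) is informative cannot
simply be dropped. In all of them $\sigma=\sigma_\delta=\gamma=1$ and $\xi^0=0$.

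{\it Extensive entropy.} Take threshold-linear units, $C=N$, $r\le1$, and $u$ uniform on
$\{\pm r^{-1/2}\}^N$. The field is observed exactly whenever it is positive, so
$\int Dt\,\psi\ge1/2$ and $\kappa\ge r/6$. Thus $\Ii(1/\kappa)/N$ exceeds a positive
constant independent of $r$. On the other hand $\Io/N\le\frac r2\ln(2+1/r)$. For small
$r$ the two informations differ by an amount of order $N$.

{\it Bounded connectivity.} Fix $C$ and take two equiprobable patterns
$(\pm t,0,\dots,0)$, with $\Lambda=0$. The first input unit is disconnected with
probability tending to $e^{-rC}$, so $\limsup\Io\le(1-e^{-rC})\ln2$. Yet $\Ii(1/\kappa)$
approaches $\ln2$ for large $t$.

{\it Coding by power alone.} Take $\varphi(y)=1_{\{y>0\}}$ and $C=M=N$. The two
equiprobable patterns are $u=\sqrt\Lambda\,(1,\dots,1)$ and $(1+t/|u|)u$, with
$t^2=\Lambda^{3/4}$. The Fisher information of a unit about its field $h$ is at most a
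constant times $e^{-|h|}$. Even if $z$ is revealed, the mean squared Hellinger distance
between the two output distributions is then at most a constant times
\[
Mt^2|u|^{-2}\,\E\big[(w\cdot u)^2e^{-|w\cdot u|+|w\cdot z|}\big]=O(\Lambda^{-1/4}).
\]
This also bounds $\Io$, uniformly in large $N$. But (\ref{psilow}) shows that $\kappa$
is at least of order $\Lambda^{-1/2}$, so $\Ii(1/\kappa)$ approaches $\ln2$ for large
$\Lambda$. For fixed $\Lambda$ and $H=1$, only the second inequality in (\ref{power})
fails.

\section{Results for continuous+discrete stimuli}\label{cd}

We return to the stimuli of \cite{dt}. Now $S=(\vartheta,s)$ is uniform on
$[0,2\pi)\times\{1,\dots,K\}$, and
\begin{equation}
u_j(\vartheta,s)=\eta^0\left[\varepsilon_s^j
\cos^{2m}\left(\frac{\vartheta-\vartheta_j^0}2\right)
+(1-\varepsilon_s^j)\,\alpha\right].
\label{tuning}
\end{equation}
The preferred angles $\vartheta_j^0$ are uniform. The $\varepsilon_s^j$ have a common
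distribution on $[0,1]$ with nonzero variance. All are independent, and the informations
are averaged over them. We fix this distribution, the integer $m\ge0$ and $\alpha$,
excluding the untuned case $m=0$, $\alpha=1$. Constants may now depend on these choices.
We take $\Lambda=\E u_j^2$, which is the quantity $\Lambda^1_\eta$ of \cite{dt}.

\begin{corollary}\label{curve}
For the network of Theorem~\ref{main} with the tuning curves (\ref{tuning}), the bound
(\ref{law}) holds with $H=\ln(KN)$, uniformly in $K$ and in $0<\eta^0\le B$.

Suppose further that $K$ is fixed, $N\to\infty$, $M/N\to r$ and $C/(\ln N)^9\to\infty$.
\begin{itemize}
\item[(a)] If $N(\eta^0/\sigma)^2\to x<\infty$, then $\Ii(\sigma^2)$ has a limit
${\cal I}(x)$, and
\begin{equation}
\Io\to{\cal I}\big(\kappa(0)\,x\big).
\label{cross}
\end{equation}
\item[(b)] If $\eta^0$ is fixed and $m\ge1$, then
\begin{equation}
\Io=\ln K+\frac12\ln\frac{2\pi\kappa N{\cal J}}e+o(1);\qquad
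{\cal J}=\frac{\E(\partial_\vartheta u_j)^2}{\sigma^2},
\label{sat}
\end{equation}
and $\Ii(\sigma^2)-\Io\to\frac12\ln(1/\kappa)$.
\item[(c)] If $\eta^0$ is fixed and $m=0$, both informations tend to $\ln K$.
\end{itemize}
\end{corollary}
\begin{pf}
A grid of $N$ angles for each $s$ gives the covering in (H1), and hence (\ref{crude}),
for every realization of the tuning curves. We may thus assume that $H/N$ is small.

For two stimuli put $d=1$ if $s\ne s'$, and $d=|\sin((\vartheta-\vartheta')/2)|$ if
$s=s'$. For given $s,s'$, both $|u|^2$ and $|u-u'|^2/d^2$ are trigonometric polynomials
of bounded degree in the angles. Their coefficients are sums of $N$ independent terms
bounded by $A(\eta^0)^2$. By Hoeffding's inequality, with probability at least $1-1/N$
all these coefficients are within $A(\eta^0)^2\sqrt{NH}$ of their means.

The mean of $|u|^2$ is $N\Lambda$. The mean of $|u-u'|^2/d^2$ is at least
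$aN(\eta^0)^2$. For $s\ne s'$ this follows from the variance of $\varepsilon_s^j$. For
$s=s'$ and $m\ge1$ it follows from Parseval's identity, since the first harmonic of the
tuning curve is nonzero. For $s=s'$ and $m=0$ the patterns coincide and there is nothing
to check. On the event above we have, in all the other cases,
\begin{equation}
aN(\eta^0)^2d^2\le|u-u'|^2\le AN(\eta^0)^2d^2,
\label{dist}
\end{equation}
and
\[
\big||u|^2-|u'|^2\big|\le A(\eta^0)^2\sqrt{NH}\,d\le A\sqrt H\,|u-u'| .
\]
So (H2) holds with a larger $B$, and Theorem~\ref{main} applies. The complementary event
contributes at most $AH/N$. This proves the first assertion. In (a)--(c) the error
(\ref{law}) tends to zero, so only $\Ii$ remains to be evaluated.

(a) Write $u=\eta^0{\sf M}{\sf F}(S)$, where ${\sf F}(S)$ lists the $2m+1$ harmonics of
$\vartheta$ multiplied by the $K$ indicators of $s$. The matrix ${\sf M}$ has bounded
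i.i.d.\ rows. For given ${\sf M}$, the input information at noise $\tau^2$ is a
continuous function of $(\eta^0/\tau)^2{\sf M}^T{\sf M}$. The law of large numbers,
bounded convergence and $\kappa(\Lambda)\to\kappa(0)$ give (\ref{cross}).

(b) The information at noise $\tau^2=\sigma^2/\kappa$ is $-\E\ln{\cal Z}$, where
\[
{\cal Z}=\int\exp\left(G\cdot v/\tau-|v|^2/2\tau^2\right)d{\cal P}.
\]
Let $G_0$ be the projection of $G$ on the range of ${\sf M}$, which has bounded
dimension. By (\ref{dist}), the exponent lies between $-A(|G_0|^2+Nd^2)$ and
$A|G_0|^2-aNd^2$. The terms with $s'\ne s$ are therefore negligible, and
$|\ln(\sqrt N{\cal Z})|\le A(1+|G_0|^2)$ on the event above.

For $s'=s$ and $\vartheta'=\vartheta+t/\sqrt N$, the exponent converges in distribution,
locally uniformly in $t$, to $t\sqrt{\kappa{\cal J}}Z-\kappa{\cal J}t^2/2$, with $Z$ a
standard gaussian. Hence $\sqrt N{\cal Z}$ converges in distribution to
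$e^{Z^2/2}/(K\sqrt{2\pi\kappa{\cal J}})$. Uniform integrability gives (\ref{sat}). The
same calculation with $\kappa=1$ gives $\Ii(\sigma^2)$.

(c) By (\ref{dist}) the distances between the $K$ patterns diverge, so $s$ can be decoded
with vanishing error at either noise level.
\end{pf}

Equation (\ref{cross}) supplies the successive terms of the large noise expansion in this
limit: the term of order $x^n$ in the output is that of the input multiplied by
$\kappa(0)^n$. The linear term agrees with the formula of \cite{dt}. Expanded to first
order in the signal variance $\Lambda^1_\eta-\Lambda^2_\eta$, that formula gives
$\kappa N(\Lambda^1_\eta-\Lambda^2_\eta)/2\sigma^2$ nats.

As an illustration, take the parameters of Fig.~1 of \cite{dt}, namely
$\sigma=\sigma_\delta=\gamma=1$, $\xi^0=-0.4$ and $\Lambda\simeq0.019$. For $M=N$,
Eq.~(\ref{fix}) gives $\kappa\simeq0.29$. About $29\%$ of the information is thus
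transmitted during the linear rise. In a very large network the loss settles instead at
about $0.9$ bits.

\section{Discussion}

We have determined the information that a large random layer transmits about stimuli of
subextensive entropy and nearly equal power, when the connectivity grows faster than a
power of $\ln N$. To the accuracy of (\ref{law}), the weights, the output noise and the
transfer function together act as one rescaling of the input noise.

One line of earlier work concerns a single population. The initial rise and the asymptotic
regime were studied in \cite{dt0,dp,ks}. The logarithmic relation between Shannon and
Fisher information, which gives (\ref{sat}) its form, goes back to \cite{cb,bn}. These
results do not supply the information in the output layer, whose units share the input
noise. The propagation of linear Fisher information through such a layer was analysed in
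\cite{zylberberg}.

A second line concerns random layers. Replica formulas were proved at order $N$ for one
layer in \cite{bkmmz} and for two in \cite{gabrie}. Sparse signals of subextensive entropy
were treated in \cite{lbm}, with independent coordinates, no input noise and a sublinear
number of outputs. Effective gaussian channels are known to describe finitely many
coordinates of the signal \cite{gv,ss}, and weak entrywise observations of a matrix
\cite{kxz}. Equation (\ref{fix}) itself is due to \cite{dt} for threshold-linear units,
and is an instance of the fixed point equations of \cite{bkmmz}. The new point is that its
solution determines the total information about a whole stimulus set, with an error on the
scale of $H$ although the noise has $N$ degrees of freedom.

This makes precise the observation of \cite{dt} that the loss is insensitive to the
structure of the stimulus. The quantity that is independent of the structure is $\kappa$.
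The fraction of information transmitted shares this property during the linear rise. At
saturation it does not, since a tuned angle loses $\frac12\ln(1/\kappa)$ nats and a finite
set of types loses nothing.

We do not claim that the exponent $1/5$ or the power of the logarithm in (\ref{law}) is
optimal. A threshold in the input units would break the rotational symmetry on which the
proof rests, and further layers would in general destroy log-concavity. Both cases, as well
as weights shaped by learning, require additional ideas.

\end{document}
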